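\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{\bf The Exact Large-Gain Threshold for the Chafee-Infante Equation with Nodal Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many controllers the piecewise constant nodal feedback needs in order to stabilize the one-dimensional Chafee-Infante equation globally for all large gains. For any partition, with one sensor in the interior of each cell, we show that the large-gain stability threshold is the first eigenvalue of an explicit metric tree. Under mixed or Dirichlet boundary conditions, it follows that suitably placed sensors need only about half as many controllers as there are unstable modes, and we find the exact number. This is impossible with Fourier modes or volume elements. For sensors at the midpoints of the cells, we also prove an explicit decay rate with no upper bound on the gain. It is sharp for equal cells and Neumann conditions.
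\end{abstract}

\section{Introduction.}
We consider the controlled Chafee-Infante (CI) equation
\begin{align}\label{ci}
y_t-\nu y_{xx}-\gamma y+\delta y^3=-\mu I_h(y),\quad x\in(0,1),\ t>0,\qquad y(x,0)=y_0(x),
\end{align}
with positive constants $\nu,\gamma,\delta,\mu$, under mixed, Dirichlet or Neumann conditions:
\begin{subequations}
\begin{align}
y(0,t)=y_x(1,t)&=0,\label{mix}\\
y(0,t)=y(1,t)&=0,\label{dir}\\
y_x(0,t)=y_x(1,t)&=0.\label{neu}
\end{align}
\end{subequations}
A partition $0=x_0<\dots<x_N=1$ has cells $J_n=[x_{n-1},x_n]$ of length $h_n$, and $h=\max h_n$. Each cell carries a sensor $x_n^*\in(x_{n-1},x_n)$, and
\[
I_h(y)=\sum_{n=1}^N y(x_n^*)\,\chi_{J_n}.
\]
We call the partition together with its sensors a \emph{configuration}, $N$ the number of controllers, and $\mu$ the gain.

Azouani and Titi \cite{AT} proved global stabilization of \eqref{ci} for a class of interpolants that includes nodal values, volume elements and Fourier modes; see \cite{LT} for computations. Singh and Kundu \cite{SK} analyze a finite element method for \eqref{ci}, mainly under \eqref{mix}. For nodal values they assume
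\begin{align}\label{sk}
2(\gamma+\nu)\le\mu\le 2\nu/h^2 .
\end{align}
They leave the sensor positions free, and their last experiment tabulates the number of controllers used with each of the three interpolants. This suggests a question: \emph{how many nodal controllers are really needed, and does the answer depend on where each sensor sits in its cell?}

Fridman and Blighovsky \cite{FB} studied this type of feedback, with sampling in time, by means of Wirtinger's inequality. In the present setting that inequality reads $\norm{y-I_h(y)}\le(2r^*/\pi)\norm{y_x}$, where $r^*\ge h/2$ is the largest distance from a sensor to an end of its cell. The $L^2$ energy estimate then gives the sufficient condition
\begin{align}\label{wirt}
\gamma<\mu-\frac{(\mu r^*)^2}{\pi^2\nu}.
\end{align}
This confines the gain to a bounded interval and is best for midpoint sensors. It never goes beyond $\gamma<\nu\pi^2N^2$, that is, about one controller for each unstable mode.

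The limitation is inherent in the $L^2$ energy method. If there are more than $N$ unstable modes, a nonzero combination of them is annihilated by $I_h$, and $\norm{y}$ initially grows for small data in that direction. For a symmetric interpolant, such as Fourier modes or volume elements, the min-max principle then shows that zero is unstable for every gain.\footnote{In the arXiv version of \cite{AT}, Theorem 2.1 on volume elements has $2\pi/h$ where this argument allows only $\pi/h$. The factor comes from the Poincar\'e constant used there.} The large-gain results for data assimilation in \cite{CFMV,DLR,GNT} also concern symmetric feedback terms. The nodal feedback is not symmetric, and non-collocated feedback can lose stability at large gain \cite{GM}. Dynamic controllers can work with a single actuator for suitable sector-bounded nonlinearities \cite{LP}, but here the static law \eqref{ci} is kept unchanged.

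Put $\kappa=\pi^{-1}\sqrt{\gamma/\nu}$, which differs from the number of unstable modes by at most one. Our main results are the following.
\begin{itemize}
\item Each configuration determines a metric tree with first eigenvalue $\Lambda$. If $\gamma<\nu\Lambda$, every sufficiently large gain gives global exponential stability. If $\gamma>\nu\Lambda$, every sufficiently large gain leaves zero unstable (Theorem \ref{T1}).
\item Under \eqref{mix} or \eqref{dir}, some configuration with $N$ cells stabilizes for all large gains if and only if $2N>\kappa$. Under \eqref{neu} the condition is $2N-1>\kappa$. Under \eqref{neu} with equal cells it is $N>\kappa$, wherever the sensors are (Theorem \ref{T2}).
\item For midpoint sensors, all solutions decay at the rate $\min\{\mu,\nu\pi^2/h^2\}-\gamma$ whenever this number is positive (Theorem \ref{T3}).
\end{itemize}
We know of no earlier exact threshold for general sensor positions, and of no earlier global result for this feedback with substantially fewer controllers than unstable modes. All our results concern the continuous problem.

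That zeros govern the large-gain limit is a classical principle of linear control \cite{LO}. The vertex matrix of Section 2 is a standard tool for metric graphs \cite{BK}. Our nonlinear argument uses the two-point maximum principle, which goes back to Kruzhkov and was made sharp by Andrews and Clutterbuck \cite{AC}. The new steps are the identification of the tree and the choice of a set of pairs of points on which that principle passes from one cell to the next.

We use the following notation and facts.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\norm{\cdot}$ refer to $L^2$, $\norm{\cdot}_1$ to $H^1$, and $\norm{\cdot}_\infty$ to $L^\infty$. The space $D$ consists of the $H^2$ functions that satisfy the boundary conditions, and $A_\mu=-\nu\partial_x^2+\mu I_h$ has domain $D$.
\item \textbf{Wirtinger's inequality:} if $v$ vanishes at one end of an interval of length $l$, then $\int v^2\le(2l/\pi)^2\int v_x^2$ on that interval.
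\item \textbf{Solutions:} for $y_0\in D$, problem \eqref{ci} has a unique solution $y(t)\in D$. As a map into $C^1[0,1]$, it is continuous for $t\ge0$ and continuously differentiable for $t>0$. This follows from \cite[Theorems 3.3.3 and 3.5.2]{H}, because the lower order terms are Lipschitz from bounded sets of $H^1$ to $L^2$. Testing with $y-y_{xx}$ gives $\frac{d}{dt}\norm y_1^2\le C\norm y_1^2$, so the solution is global. By \eqref{ci}, $y(t)$ is $C^3$ in each cell for $t>0$.
\item A gain $\mu$ is \emph{stabilizing} if there are $C,\alpha>0$ such that
\begin{align}\label{decay}
\norm{y(t)}_\infty\le Ce^{-\alpha t}\norm{y_0}_{C^1}\qquad\text{for all }y_0\in D,\ t\ge0.
\end{align}
\end{itemize}

Section 2 introduces the tree. Section 3 establishes the threshold and counts the controllers. Section 4 treats midpoint sensors, and Section 5 gives examples. The two-point estimate is proved in the Appendix.

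\section{The Metric Tree.}
In this section, we define the threshold and construct the comparison functions. We first record a linear obstruction.

\begin{lemma}\label{L1}
If $A_\mu$ has a real eigenvalue $\lambda\le\gamma$, then $\mu$ is not stabilizing. If $\lambda<\gamma$, then zero is unstable in $H^1$. For equal cells and every $\mu$, the number $\nu\pi^2N^2$ is an eigenvalue under \eqref{neu}, and $4\nu\pi^2N^2$ is an eigenvalue under \eqref{dir}.
\end{lemma}
\begin{proof}
The operator $A_\mu-\lambda:D\to L^2$ is Fredholm of index zero. Hence $\lambda$ is an eigenvalue exactly when some $\phi\ne0$ is orthogonal to its range. For such $\phi$,
\[
\tfrac{d}{dt}(y,\phi)=(\gamma-\lambda)(y,\phi)-\delta(y^3,\phi).
\]
If $\lambda\le\gamma$ and \eqref{decay} holds, then $(y_0,\phi)=\delta\int_0^\infty e^{(\lambda-\gamma)t}(y^3,\phi)\,dt=O(\norm{y_0}_{C^1}^3)$. Scaling $y_0$ shows that $\phi$ is orthogonal to $D$, a contradiction. The second assertion is the principle of linearized instability \cite[Theorem 5.1.3]{H}. For the third, take $\phi=\cos N\pi x$ or $\phi=\sin2N\pi x$, which have mean zero on every cell.
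\end{proof}

Set
\[
a_n=x_n^*-x_{n-1},\quad b_n=x_n-x_n^*,\quad c_n^-=x_{n-1}+\tfrac12a_n,\quad c_n^+=x_n-\tfrac12b_n .
\]
The points $c_n^\pm$ divide $J_n$ into three \emph{edges}, of lengths $a_n/2$, $h_n/2$ and $b_n/2$. Let $W$ be the space of $u\in H^1(0,1)$ such that
\[
u(x_n)=0\quad(0\le n\le N),\qquad u(c_n^+)=u(c_{n+1}^-)\quad(1\le n<N).
\]
We also require $u(c_1^-)=0$ under \eqref{mix}, and $u(c_1^-)=u(c_N^+)=0$ under \eqref{dir}. Define
\begin{align}\label{Lam}
\Lambda=\min_{0\ne u\in W}\frac{\norm{u_x}^2}{\norm u^2}.
\end{align}
Geometrically, we cut $(0,1)$ at every $x_n$ and glue $c_n^+$ to $c_{n+1}^-$. The result is a tree, and $\Lambda$ is its first eigenvalue with the stated Dirichlet conditions.

For $0<\omega<2\pi/h$, define a symmetric tridiagonal matrix $K=K(\omega)$, acting on vectors $\mathbf u=(u_0,\dots,u_N)$, by
\begin{align}\label{K}
\mathbf u^TK\mathbf u=\sum_{n=1}^N\Big\{&\Big(\cot\frac{\omega a_n}2+\cot\frac{\omega h_n}2\Big)u_{n-1}^2\\
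&+\Big(\cot\frac{\omega b_n}2+\cot\frac{\omega h_n}2\Big)u_n^2-2u_{n-1}u_n\csc\frac{\omega h_n}2\Big\}.\nonumber
\end{align}
Let $\F$ be the set of $n\in\{0,\dots,N\}$ for which no Dirichlet condition is imposed on $y$ at $x_n$. Let $K_\F$ be the corresponding principal submatrix. The set $\F$ is empty only for $N=1$ under \eqref{dir}, and then $\Lambda=4\pi^2$.

\begin{lemma}\label{L2}
Let $\F\ne\emptyset$ and $0<\omega<2\pi/h$. The least eigenvalue of $K_\F(\omega)$ is simple, has a positive eigenvector, and has the sign of $\Lambda-\omega^2$. Moreover, $\Lambda<4\pi^2/h^2$.
\end{lemma}
\begin{proof}
The entries next to the diagonal are negative, so the first two claims follow from the Perron-Frobenius theorem.

Every edge is shorter than $\pi/\omega$. Hence each $u\in W$ splits uniquely as $u^\omega+u^0$, where $u^\omega$ solves $u''+\omega^2u=0$ on every edge and $u^0$ vanishes at the ends of all edges. Integration by parts shows that the splitting is orthogonal for the form $\norm{u_x}^2-\omega^2\norm u^2$. The form is positive on $u^0\neq0$. On $u^\omega$ it equals $\omega\,\mathbf u^TK\mathbf u$, where $u_{n-1}=u(c_n^-)$ and $u_n=u(c_n^+)$. This proves the claim about the sign.

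Finally, a longest cell has an endpoint with index in $\F$. The corresponding diagonal entry tends to $-\infty$ as $\omega\uparrow2\pi/h$, so $\Lambda<4\pi^2/h^2$.
\end{proof}

The next lemma connects the tree with the sensors. Let $\mathcal T_\omega$ be the span of $1$, $\cos\omega x$ and $\sin\omega x$. Set
\[
d_0=1,\qquad d_n=d_{n-1}\frac{\sin(\omega b_n/2)}{\sin(\omega a_n/2)},
\]
and let
\[
R_n=\Big\{(x,x')\in J_n\times J_n:\ x\le x',\ \ c_n^-\le\frac{x+x'}2\le c_n^+\Big\}.
\]
Note that $R_n$ contains every pair $x\le x'$ in $J_n$ of which one member is $x_n^*$.

\begin{lemma}\label{L3}
Let $0<\omega<2\pi/h$ and $\mathbf u\in\mathbb R^{N+1}$. For $1\le n\le N$ there is a unique $\Phi_n\in\mathcal T_\omega$ with
\begin{align}\label{Phi}
\Phi_n(x_{n-1})=-d_{n-1}u_{n-1},\qquad\Phi_n(x_n^*)=0,\qquad\Phi_n(x_n)=d_nu_n .
\end{align}
With the convention $\Phi_0=\Phi_{N+1}=0$, we have
\begin{align}\label{flux}
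\Phi_n'(x_n)+\Phi_{n+1}'(x_n)=\frac\omega2\,d_n(K\mathbf u)_n,\qquad0\le n\le N.
\end{align}
If all $u_n>0$, there is $c_0>0$ such that $\Phi_n(x')-\Phi_n(x)\ge c_0(x'-x)$ on $R_n$.
\end{lemma}
\begin{proof}
Every $\Phi\in\mathcal T_\omega$ satisfies
\begin{align}\label{mirror}
\Phi(c+r)-\Phi(c-r)=\frac2\omega\,\Phi'(c)\sin\omega r .
\end{align}
Thus \eqref{Phi} is equivalent to $\Phi_n(x_n^*)=0$, $\Phi_n'(c_n^-)=\sigma_nu_{n-1}$ and $\Phi_n'(c_n^+)=\sigma_nu_n$, where
\[
\sigma_n=\frac{\omega d_{n-1}}{2\sin(\omega a_n/2)}=\frac{\omega d_n}{2\sin(\omega b_n/2)}.
\]
The unique solution has
\[
\Phi_n'(x)=\sigma_n\,\frac{u_n\sin\omega(x-c_n^-)+u_{n-1}\sin\omega(c_n^+-x)}{\sin(\omega h_n/2)} .
\]
Since $x_n-c_n^-=(h_n+b_n)/2$ and $c_n^+-x_{n-1}=(h_n+a_n)/2$, we obtain
\begin{align*}
\Phi_n'(x_n)&=\frac{\omega d_n}2\Big\{\Big(\cot\frac{\omega b_n}2+\cot\frac{\omega h_n}2\Big)u_n-u_{n-1}\csc\frac{\omega h_n}2\Big\},\\
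\Phi_n'(x_{n-1})&=\frac{\omega d_{n-1}}2\Big\{\Big(\cot\frac{\omega a_n}2+\cot\frac{\omega h_n}2\Big)u_{n-1}-u_n\csc\frac{\omega h_n}2\Big\}.
\end{align*}
This gives \eqref{flux}. If all $u_n>0$, then $\Phi_n'>0$ on $[c_n^-,c_n^+]$. The last claim follows from \eqref{mirror}, because $\omega r\le\omega h_n/2<\pi$ on $R_n$.
\end{proof}

\section{Stabilization for Large Gains.}
In this section, we show that $\nu\Lambda$ is the exact threshold, and then we optimize it. By rescaling time, we may take $\nu=1$ in the proofs.

\subsection{The Threshold}
\begin{lemma}\label{L4}
Let $\nu=1$, $\alpha>0$, $0<\omega<2\pi/h$ and $\gamma+\alpha<\omega^2$. Suppose that a vector $\mathbf u$ with positive entries satisfies $(K(\omega)\mathbf u)_n>0$ for all $n\in\F$. Then there are $\mu_0$ and $C$, independent of $\delta$, such that \eqref{decay} holds for all $\mu\ge\mu_0$.
\end{lemma}
\begin{proof}
See the Appendix.
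\end{proof}

\begin{lemma}\label{L5}
Let $\nu=1$ and $\gamma>\Lambda$. Then $A_\mu$ has a real eigenvalue below $\gamma$ for all sufficiently large $\mu$.
\end{lemma}
\begin{proof}
If $\F=\emptyset$, this follows from Lemma \ref{L1}. Otherwise, Lemma \ref{L2} lets us choose $0<\omega_1<\sqrt\Lambda<\omega_2<\min\{\sqrt\gamma,2\pi/h\}$ such that
\[
\det K_\F(\omega_1)>0>\det K_\F(\omega_2).
\]
For $\omega\in[\omega_1,\omega_2]$ and $\tau\in\mathbb R$, consider the functions
\[
\varphi=z_n+\tau z_n''(x_n^*)\ \text{ on }J_n,\qquad z_n\in\mathcal T_\omega,\quad z_n(x_n^*)=0 .
\]
By Lemma \ref{L3}, they are parametrized by the $2N$ numbers $z_n(x_{n-1})$ and $z_n(x_n)$. The function $z_n''+\omega^2z_n$ is the constant $z_n''(x_n^*)$. Therefore, for $\tau=1/(\mu-\omega^2)$, we have $-\varphi''+\mu I_h(\varphi)=\omega^2\varphi$ in every cell.

The requirement $\varphi\in D$ consists of two groups of linear equations. The first has $2N-|\F|$ equations, expressing continuity and the Dirichlet conditions. The second is $\varphi'(x_n-)-\varphi'(x_n+)=0$ for $n\in\F$, where derivatives outside $(0,1)$ are taken as zero. The determinant $\Delta(\omega,\tau)$ of the whole system is continuous.

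At $\tau=0$, the equations of the first group are independent and do not involve $\omega$. Their solutions are $z_n=(-1)^n\Phi_n$, with $\mathbf u$ supported in $\F$. As coordinates on this solution space we take $\varphi(x_n)=(-1)^nd_nu_n$, $n\in\F$. By \eqref{flux}, the second group then has the matrix $\frac\omega2\Sigma K_\F\Sigma^{-1}$, where $\Sigma=\operatorname{diag}((-1)^nd_n)$. Hence
\[
\Delta(\omega,0)=c\,\omega^{|\F|}\det K_\F(\omega)
\]
with a constant $c\ne0$. For large $\mu$, the function $\omega\mapsto\Delta(\omega,1/(\mu-\omega^2))$ therefore changes sign on $[\omega_1,\omega_2]$. At a zero, $\omega^2$ is an eigenvalue of $A_\mu$.
\end{proof}

\begin{theorem}\label{T1}
Fix a configuration, with sensors in the interiors of their cells, and one of the conditions \eqref{mix}--\eqref{neu}. Let $\Lambda$ be given by \eqref{Lam}.
\begin{itemize}
\item[(i)] If $0<\alpha<\nu\Lambda-\gamma$, there are $\mu_0$ and $C$, independent of $\delta$, such that \eqref{decay} holds for every $\mu\ge\mu_0$.
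\item[(ii)] If $\gamma>\nu\Lambda$, then for every sufficiently large $\mu$ the gain is not stabilizing and zero is unstable.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\nu=1$. For (i), choose $\omega>0$ with $\gamma+\alpha<\omega^2<\Lambda$. By Lemma \ref{L2}, the positive eigenvector $\mathbf u$ of $K_\F(\omega)$ satisfies $K_\F\mathbf u>0$. These strict inequalities persist when we add sufficiently small positive entries at the indices outside $\F$. If $\F=\emptyset$, any positive vector will do. Now apply Lemma \ref{L4}. Part (ii) follows from Lemmas \ref{L5} and \ref{L1}.
\end{proof}

\subsection{The Number of Controllers}
We say that a configuration \emph{stabilizes at large gain} if every sufficiently large $\mu$ is stabilizing. Recall that $\kappa=\pi^{-1}\sqrt{\gamma/\nu}$.

\begin{theorem}\label{T2}
\begin{itemize}
\item[(i)] Under \eqref{mix} or \eqref{dir}, some configuration with $N$ cells stabilizes at large gain if and only if $2N>\kappa$. One may take equal cells, with the sensors close enough to their right ends.
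\item[(ii)] Under \eqref{neu}, every configuration with $N$ equal cells has $\Lambda=\pi^2N^2$. It stabilizes at large gain if and only if $N>\kappa$.
\item[(iii)] Under \eqref{neu}, some configuration with $N$ cells stabilizes at large gain if and only if $2N-1>\kappa$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\omega=\pi\kappa$. Fix a partition with $\omega h<2\pi$ and let all $b_n\to0$. By \eqref{K}, $K_{nn}\to+\infty$ for $n\ge1$, the off-diagonal entries do not change, and $K_{00}\to2\cot(\omega h_1/2)$. Thus $K_\F$ is eventually positive definite if $0\notin\F$ or $\omega h_1<\pi$. In that case $\gamma<\nu\Lambda$, and Theorem \ref{T1} applies. Equal cells give sufficiency in (i). The choice $h_1=1/(2N-1)$ and $h_n=2/(2N-1)$ for $n\ge2$ gives sufficiency in (iii).

Suppose that $2N\le\kappa$ and $\F\neq\emptyset$. Then $\nu\Lambda<4\nu\pi^2/h^2\le4\nu\pi^2N^2\le\gamma$, and Theorem \ref{T1}(ii) applies. The case $\F=\emptyset$ is covered by Lemma \ref{L1}. This proves (i).

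Under \eqref{neu}, we can choose $s_1,\dots,s_N>0$ successively so that the function equal to $s_n\sin(\pi(x-x_{n-1})/h_n)$ on $J_n$ belongs to $W$. Together with the Dirichlet Poincar\'e inequality on each cell, this gives
\[
\frac{\pi^2}{h^2}\le\Lambda\le\frac{\pi^2}{(\min_nh_n)^2}.
\]
Part (ii) now follows from Theorem \ref{T1} and Lemma \ref{L1}, and it contains (iii) for $N=1$. For $N\ge2$, we have $\sqrt\Lambda\,h_n\le\pi$ for a shortest cell and $\sqrt\Lambda\,h_n<2\pi$ for the others. Summation gives $\sqrt\Lambda<(2N-1)\pi$, and Theorem \ref{T1}(ii) yields necessity in (iii).
\end{proof}

\begin{remark}
For equal cells under \eqref{dir} or \eqref{neu}, Lemma \ref{L1} shows that the counts in (i) and (ii) are necessary for every gain. In the other cases, necessity is asserted only for large gains.
\end{remark}

\section{Midpoint Sensors.}
In this section, each sensor is the midpoint of its cell, and the gain need not be large. Put
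\[
\lambda=\min\{\mu,\ \nu\pi^2/h^2\}.
\]
In the variables $x\sqrt{\lambda/\nu}$ and $\lambda t$, the equation has the same form on a rescaled interval, with
\begin{align}\label{scale}
\nu=\lambda=1,\qquad\mu\ge1,\qquad h\le\pi .
\end{align}
On a cell with centre $m$ and half-length $l\le\pi/2$, write for $0\le s\le l$
\[
e(s)=\frac{y(m+s)+y(m-s)}2,\qquad o(s)=\frac{y(m+s)-y(m-s)}2,
\]
and let $f(s)=e(s)-e(l-s)$ and $\psi(s)=\cos(l-s)\in[0,1]$. With $\sum$ denoting the sum over the cells, define
\begin{align}
E(y)&=\frac14\sum\sum_{i,j=\pm1}\int_0^l\big(y(m+i(l-s))-y(m+js)\big)^2ds=\sum\int_0^l(f^2+2o^2)\,ds,\label{E}\\
S(y)&=2\sum\int_0^l\psi e^2\,ds.\nonumber
\end{align}
We use the same letters for the associated symmetric bilinear forms.

\begin{lemma}\label{L6}
Assume \eqref{scale}, and let $\mathcal Ly=-y_{xx}+\mu I_h(y)-y$. For all $y\in D$,
\[
(\mathcal Ly,-y_{xx})+(\mu-2)_+E(y,\mathcal Ly)+(2-\mu)_+S(y,\mathcal Ly)\ge0 .
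\]
\end{lemma}
\begin{proof}
On each cell write $p=e(0)$, and note that $e'(0)=0$. Set
\[
z=y-I_h(y),\qquad G=\norm{y_{xx}+z}^2,\qquad P=(I_h(y),y_{xx})=2\sum p\,e'(l).
\]
Wirtinger's inequality gives $\norm z\le\norm{y_x}$. Expanding $G$, we find
\begin{align}\label{m1}
(\mathcal Ly,-y_{xx})=G+\norm{y_x}^2-\norm z^2+(2-\mu)P\ge G+(2-\mu)P .
\end{align}

Next, $E(y,I_h(y))=0$. Also $f(l)=-f(0)=e(l)-p$ and $f'(0)=f'(l)=e'(l)$. Integration by parts gives
\[
E(y,\mathcal Ly)=\sum\int_0^l\big(f'^2-f^2+2o'^2-2o^2\big)\,ds-2\sum(ee'+oo')(l)+P .
\]
The integrals are nonnegative by Wirtinger's inequality, since $f(l/2)=o(0)=0$. The number $2(ee'+oo')(l)$ is the increment of $yy_x$ across the cell, so the second sum vanishes. Thus $E(y,\mathcal Ly)\ge P$. With \eqref{m1}, this settles the case $\mu\ge2$.

For $1\le\mu<2$, put $v=e-p$ and $k=v''+v$. Since $v(0)=v'(0)=0$,
\[
v(s)=\int_0^s\sin(s-r)k(r)\,dr,\qquad\int_0^l\psi k\,ds=e'(l).
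\]
As $\int_0^l\sin s\,ds\le1$, Young's convolution inequality gives $\int_0^lv^2\le\int_0^lk^2$. Moreover, $k$ is the even part of $y_{xx}+z$, so $2\sum\int_0^lk^2\le G$. Using $p(p+v)\ge-v^2/4$, we obtain
\[
S(y,\mathcal Ly)=2\sum\int_0^l\psi\,(p+v)\big((\mu-1)p-k\big)\,ds\ge-P-\frac{\mu+3}4\,G .
\]
Since $(2-\mu)(\mu+3)\le4$, this and \eqref{m1} complete the proof.
\end{proof}

\begin{theorem}\label{T3}
Take any partition with midpoint sensors and any of the conditions \eqref{mix}--\eqref{neu}. If $\alpha=\min\{\mu,\nu\pi^2/h^2\}-\gamma>0$, then
\[
\norm{y(t)}_1\le Ce^{-\alpha t}\norm{y_0}_1\qquad\text{for all }y_0\in D,\ t\ge0,
\]
where $C$ depends only on $\nu$, $\mu$ and the partition. For equal cells under \eqref{neu}, the gain $\mu$ is stabilizing if and only if $\gamma<\min\{\mu,\nu\pi^2N^2\}$.
\end{theorem}
\begin{proof}
Under \eqref{scale}, the equation reads $y_t=-\mathcal Ly-\alpha y-\delta y^3$, with $\alpha=1-\gamma$. Let
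\[
V(y)=\norm{y_x}^2+(\mu-2)_+E(y)+(2-\mu)_+S(y).
\]
The cubic term is dissipative for each part of $V$. Indeed, $(y^3,-y_{xx})=3\norm{yy_x}^2$. The first formula in \eqref{E} gives $E(y,y^3)\ge0$. Finally, $S(y,y^3)=2\sum\int_0^l\psi(e^4+3e^2o^2)\,ds\ge0$. Lemma \ref{L6} therefore yields $\frac d{dt}V\le-2\alpha V$.

If $\mu<2$, then $V$ is equivalent to $\norm y_1^2$, because $S$ is positive on nonzero constants, and the estimate follows. If $\mu\ge2$, we first obtain $\norm{y_x}\le Ce^{-\alpha t}\norm{y_0}_1$. Testing \eqref{ci} with $y$ gives
\[
\frac12\frac d{dt}\norm y^2\le-(\mu-\gamma)\norm y^2+\mu\norm{y_x}\norm y .
\]
Since $\mu-\gamma\ge\alpha+1$, the same bound follows for $\norm y$.

For equal cells under \eqref{neu}, both $\mu$ and $\nu\pi^2N^2$ are eigenvalues of $A_\mu$, the first with a constant eigenfunction. Lemma \ref{L1} gives the last assertion.
\end{proof}

\begin{remark}
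Condition \eqref{wirt} reaches the range $\gamma<\nu\pi^2/h^2$ at the single gain $\mu=2\nu\pi^2/h^2$. This is the gain at which $V$ reduces to $\norm{y_x}^2$. Theorem \ref{T3} gives the same range for every $\mu\ge\nu\pi^2/h^2$.
\end{remark}

\section{Examples.}
In this section, we evaluate the criteria in two cases.

\begin{example}
Take one cell and the mixed conditions \eqref{mix}.
\end{example}
By \eqref{Lam}, $\Lambda=4\pi^2/(2-x_1^*)^2$. This exceeds the second eigenvalue $9\pi^2/4$ of $-\partial_x^2$ exactly when $x_1^*>2/3$. One such sensor and a spatially constant control can therefore globally stabilize an equation with two unstable modes.

As $x_1^*\to0$, we have $\Lambda\to\pi^2$. At $x_1^*=0$, however, the feedback vanishes and the threshold is $\pi^2/4$. Hence the sensors must be assumed interior in Theorem \ref{T1}.

\begin{example}
Take $\nu=1$ and $\gamma=\delta=150$, as in \cite[Example 5.3]{SK}, where five nodal controllers are used with $\mu=500$.
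\end{example}
Here $\kappa\approx3.898$. Theorem \ref{T3} shows that four equal cells with midpoint sensors work for every $\mu>150$, under each of the boundary conditions. Table \ref{tab} gives the exact counts from Theorem \ref{T2}.

\begin{table}[ht]
\centering
\caption{Least number of nodal controllers for $\nu=1$ and $\gamma=150$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & Unstable & Required & Large gain, & Large gain,\\
 & modes & by \eqref{sk} & equal cells & any cells\\
\midrule
Mixed & 4 & 13 & 2 & 2\\
Dirichlet & 3 & 13 & 2 & 2\\
Neumann & 4 & 13 & 4 & 3\\
\bottomrule
\end{tabular}
\end{table}

For instance, under \eqref{mix}, two equal cells with $x_1^*=0.498$ and $x_2^*=0.998$ give
\[
K_\F(\sqrt{150})\approx\begin{pmatrix}45.8&-12.6\\-12.6&69.1\end{pmatrix},
\]
which is positive definite. Fourier modes or volume elements need at least four controllers for the same problem.

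\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
We prove Lemma \ref{L4} in four parts. The idea is to estimate differences of the solution at two points of the same cell. In such a difference the control cancels and the cubic term has a good sign.

Put $\beta=\gamma+\alpha$, and let $\Phi_n$ be given by Lemma \ref{L3}. For $(x,x')\in R_n$, write $[F]=F(x')-F(x)$. Set
\[
\ell=\tfrac14\min_n\min\{a_n,b_n\},\qquad L_n=\max_{J_n}|\Phi_n'|,\qquad L=\max_nL_n .
\]

\textbf{Part 1. The quantity to be estimated.}
Let $y_0\neq0$ and $Y=\eta e^{\alpha t}y/\norm{y_0}_{C^1}$, where $\eta>0$ is fixed below. With $p_n(t)=Y(x_n^*,t)$ and a positive function $g(t)$, we have
\begin{align}\label{Y}
Y_t=Y_{xx}+\beta Y-g(t)Y^3-\mu p_n\quad\text{in }J_n,\qquad\norm{Y(0)}_{C^1}=\eta .
\end{align}
It suffices to bound $Y$ by a constant. Both this constant and $\eta$ must be independent of $\mu$ and $g$.

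The function $Y-I_h(Y)$ jumps at the interior points $x_n$. We remove the jumps by heat potentials. For $1\le n<N$, put $q_n=(p_{n+1}-p_n)/2$, extended by $q_n(0)$ to $t<0$. For $r>0$, let
\[
H_n(r,t)=\int_0^\infty\frac{r\,e^{-r^2/4s}}{2\sqrt\pi\,s^{3/2}}\,q_n(t-s)\,ds .
\]
Then $H_n$ solves the heat equation and is continuous up to $r=0$, where it equals $q_n$. The kernel is positive with mass one, and its $r$-derivative has $L^1(ds)$ norm $C/r$ by scaling. Hence
\[
|H_n|+r|\partial_rH_n|\le C\max_{[0,t]}|q_n|.
\]
For $t>0$, the function $q_n$ is $C^1$ near $t$. Dominated convergence, applied to $(H_n(r,t)-q_n(t))/r$, shows that $\partial_rH_n(0+,t)$ exists.

Fix a smooth cutoff $\zeta$, supported in $[0,\ell)$ and equal to one near zero. Define
\[
B(x_n\pm r,t)=\pm\zeta(r)H_n(r,t)\qquad(0<r<\ell,\ 1\le n<N),
\]
and $B=0$ elsewhere in the cells. At the ends of a cell we use one-sided values. Since $B_t-B_{xx}=\mp(2\zeta'\partial_rH_n+\zeta''H_n)$, there is $C_1=C_1(\zeta)$ such that, inside the cells,
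\begin{align}\label{B}
|B|+|B_t-B_{xx}|\le C_1\max_n\max_{[0,t]}|p_n| .
\end{align}
Now set
\[
w=Y-p_n+B\quad\text{on }J_n .
\]
At an interior point $x_n$, both one-sided values of $w$ equal $Y-(p_n+p_{n+1})/2$. For $t>0$, both one-sided derivatives equal $Y_x+\partial_rH_n(0+,t)$. Thus $w$ is continuous, and differentiable in $x$ for $t>0$. Furthermore, $w(x_n^*,t)=0$, and $w_x=0$ at a Neumann end.

On $R_n$, define $Q_n=[w]/[\Phi_n]$, with $Q_n=Y_x/\Phi_n'$ when $x=x'$. The midpoint of a pair in $R_n$ is at distance at least $2\ell$ from the ends of $J_n$. So $B$ vanishes near both points if $x'-x<2\ell$. It follows that $Q_n$ is continuous on $R_n\times[0,\infty)$.

Choose $\theta\in(0,1)$ with $\beta+(1+\beta)\theta<\omega^2$. With $c_0$ from Lemma \ref{L3}, choose $\varepsilon>0$ such that
\begin{align}\label{eps}
2\varepsilon<\ell,\qquad\varepsilon L<\min\{d_0u_0,d_Nu_N\},\qquad C_1\varepsilon L\le\theta c_0\ell .
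\end{align}
Fix $\mu_0>2/\varepsilon^2+6\beta$, and let $\mu\ge\mu_0$. At $t=0$ we have $|w_x|\le C\eta$ in each cell. We can therefore fix $\eta<\varepsilon\min_nL_n$ so that all $|Q_n|<1$ initially.

We claim that these inequalities persist. Otherwise there is a first time $T>0$ at which $\max_n\max_{R_n}|Q_n|=1$. Parts 2--4 exclude this. The construction is odd in $Y$, so we may change the sign of $Y$ in each argument.

\textbf{Part 2. The sensor values are small.}
We show that
\begin{align}\label{p}
|p_n(t)|\le\varepsilon L_n\qquad(0\le t\le T).
\end{align}
Write $s=|x-x_n^*|$. For $s\le\ell$ we have $B=0$, so $|Q_n|\le1$ gives $|Y-p_n|\le L_ns$. On this interval we compare $|Y|$ with
\[
\rho(x)=L_n\Big(\varepsilon+\frac{s^2}{2\varepsilon}\Big).
\]
Initially $|Y|<\rho$. Suppose that a first contact occurs at a time in $(0,T]$, say $Y=\rho$ at the point $x$. At that time $|p_n|\le\varepsilon L_n$, so $s^2/(2\varepsilon)\le s$. Therefore $s\le2\varepsilon<\ell$ and $Y\le3\varepsilon L_n$. Also
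\[
p_n\ge\rho(x)-L_ns\ge\tfrac12\varepsilon L_n .
\]
The contact is interior, so $Y_t\ge0$ and $Y_{xx}\le L_n/\varepsilon$. But \eqref{Y} then gives
\[
Y_t\le L_n\Big(\frac1\varepsilon+3\beta\varepsilon-\frac{\mu\varepsilon}2\Big)<0 .
\]
This contradiction proves \eqref{p}.

\textbf{Part 3. No contact inside a cell.}
Suppose that $Q_n(x,x',T)=1$ with $x_{n-1}<x<x'<x_n$. The pairs $(x-r,x'+r)$ belong to $R_n$ for small $|r|$. Along them, $[w]-[\Phi_n]$ has a maximum at $r=0$. Since $\Phi_n''+\omega^2\Phi_n$ is constant, and $T$ is the first contact time,
\[
[w_{xx}]\le-\omega^2[\Phi_n],\qquad[w_t]\ge0 .
\]
If $x'-x\ge2\ell$, then $[\Phi_n]\ge2c_0\ell$, and \eqref{B}, \eqref{eps} and \eqref{p} give
\[
|[B]|+|[B_t-B_{xx}]|\le\theta[\Phi_n].
\]
If $x'-x<2\ell$, the left-hand side vanishes. In both cases $0<[Y]\le(1+\theta)[\Phi_n]$, and hence $[Y^3]>0$. By \eqref{Y},
\[
[w_t]=[w_{xx}]+\beta[Y]-g[Y^3]+[B_t-B_{xx}]\le\big(\beta+(1+\beta)\theta-\omega^2\big)[\Phi_n]<0,
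\]
a contradiction.

Suppose next that $Q_n(c,c,T)=1$, where $c\in[c_n^-,c_n^+]$. Then $Y_x(c)=\Phi_n'(c)>0$ and $Y_{xt}(c)\ge0$. For small $r>0$, Taylor's formula gives
\[
0\ge(Y-\Phi_n)(c+r)-(Y-\Phi_n)(c-r)=\frac{r^3}3\,(Y-\Phi_n)_{xxx}(c)+o(r^3).
\]
Thus $Y_{xxx}(c)\le-\omega^2\Phi_n'(c)$. Differentiating \eqref{Y} in $x$, we get $Y_{xt}(c)\le(\beta-\omega^2)\Phi_n'(c)<0$, again a contradiction.

\textbf{Part 4. No contact at the end of a cell.}
Suppose that $Q_n(x,x_n,T)=1$. The definition of $R_n$ forces $x\le x_n^*$. Both $(x,x_n^*)$ and $(x_n^*,x_n)$ belong to $R_n$, and their two inequalities $[w]\le[\Phi_n]$ add up to an equality. Each is therefore an equality, and $w(x_n,T)=d_nu_n$. A contact with $x=x_{n-1}$ is treated in the same way. After a change of sign if necessary, we have
\[
w(x_j,T)=d_ju_j\quad\text{for some }j\in\{0,\dots,N\}.
\]
At a Dirichlet end, $|w|$ equals $|p_1|$ or $|p_N|$. So \eqref{p} and \eqref{eps} imply that $j\in\F$.

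If $j\ge1$, the two pairs $(x_j^*\pm r,\,x_j-r)$ belong to $R_j$ for small $r\ge0$. Hence, at time $T$,
\[
w(x_j-r)-w(x_j^*\pm r)\le\Phi_j(x_j-r)-\Phi_j(x_j^*\pm r),
\]
with equality at $r=0$. We add the two inequalities and differentiate at $r=0+$. The derivatives at the sensor cancel, which leaves
\begin{align}\label{left}
w_x(x_j)\ge\Phi_j'(x_j).
\end{align}
If $j<N$, the pairs $(x_j+r,\,x_{j+1}^*\pm r)$ belong to $R_{j+1}$, and $Q_{j+1}\ge-1$ gives
\[
w(x_j+r)-w(x_{j+1}^*\pm r)\le\Phi_{j+1}(x_{j+1}^*\pm r)-\Phi_{j+1}(x_j+r).
\]
By \eqref{Phi}, there is again equality at $r=0$. Therefore
\begin{align}\label{right}
w_x(x_j)\le-\Phi_{j+1}'(x_j).
\end{align}
At a Neumann end the missing inequality also holds, because $w_x=0$ there and $\Phi_0=\Phi_{N+1}=0$. Now \eqref{left}, \eqref{right} and \eqref{flux} yield $(K\mathbf u)_j\le0$, contrary to the hypothesis.

Consequently $|Q_n|<1$ for all times, and Part 2 gives \eqref{p} for all times. Pairing $x\in J_n$ with $x_n^*$ gives $|w(x,t)|\le|\Phi_n(x)|\le L$. By \eqref{B}, we conclude that $|Y|\le L+(1+C_1)\varepsilon L$. This proves \eqref{decay} and completes the proof of Lemma \ref{L4}. \qed

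\end{document}
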